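\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[left=2cm,right=2cm,top=2.5cm,bottom=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\x}{{\bf x}}
\newcommand{\z}{{\bf z}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Bin}{\mathrm{Bin}}

\begin{document}
\title{\Large\bf Can a Classifier Based on Imbalanced Data\\ Be Both Unbiased and Reproducible?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Call a classifier neutral if its probability of assigning an observation to a population does not depend on which population supplied the larger training sample. Random undersampling is neutral, while the nearest neighbor classifier of Garg, Ghosh and Sarkar is reproducible. We prove that no classifier of any kind has both properties. For sample sizes $n>m$, the worst-case probability that two users of a neutral classifier disagree on the same data is at least $(1-m/n)/2$, and this is sharp up to a factor $4/e$. For monotone classifiers, we find the exact trade-off between bias and disagreement under extreme imbalance. We then show that neutrality does not require the loss of accuracy caused by undersampling. We construct an exactly neutral nearest neighbor classifier whose asymptotic regret is arbitrarily close to that of the corresponding full-data rule. The impossibility result extends to any number of classes.
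\end{abstract}

\section{Introduction}

The nearest neighbor classifier \citep{cover} decides by a vote among the training observations close to the test case. A class that supplies more observations gets more votes, and so the decision reflects the sample sizes as well as the populations. Random undersampling removes this effect completely, since the reduced samples are independent samples of equal size. However, it discards data, and two users with the same data can reach different decisions. To avoid these drawbacks, \citet{garg} proposed a deterministic rule. It counts the neighbors needed to find $k$ minority observations, converts the count into a negative binomial $p$-value, and follows the strongest evidence over $k\le k_{\max}$. Their work thus has two aims, the removal of the bias due to class sizes and exact reproducibility. We ask whether both can be met.

The existing theory is about consistency and rates of convergence. \citet{garg} proved that their rule is consistent, and \citet{aghbalou} did so for a balanced nearest neighbor rule with a vanishing minority proportion. \citet{hang} obtained rates for undersampled and under-bagged nearest neighbors, and \citet{chatterji} showed that undersampling is minimax rate optimal. These results do not say whether a rule treats the two classes alike in a finite sample. Conflicts between determinism and symmetry are known in social choice \citep{moulin}, from which we borrow the word \emph{neutral}, and \citet{zhang} use randomized classification to achieve a different, finite-population notion of unbiasedness. A mathematical relative of our lower bound is the theorem of \citet{gathen} that a nonconstant symmetric Boolean function has nearly full degree. To our knowledge, neutrality with respect to sample sizes has not been studied.

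Section~\ref{sec:binary} shows that neutrality and reproducibility are incompatible as soon as the sample sizes differ, and measures the conflict. The other drawback of undersampling turns out to be avoidable. In Section~\ref{sec:construction}, we construct a neutral classifier that recovers the information in the discarded observations. Section~\ref{sec:multi} treats more than two classes, and Section~\ref{sec:conclusion} lists what remains open. The Appendix describes all neutral binary classifiers.

\section{Neutrality and reproducibility of binary classifiers}
\label{sec:binary}

Fix a test point $\x\in\mathbb R^d$. We have independent samples of size $n$ from Class-1 (the majority class) and of size $m\le n$ from Class-2 (the minority class). Put $\rho=m/n$. A \emph{classifier} is a measurable function $\delta$ of the data, with values in $[0,1]$, that gives the probability of assigning $\x$ to Class-2. We require $\delta$ to be symmetric within each sample. A procedure that depends on the order of the rows, such as undersampling with a fixed seed, is represented by its average over all orders. Ties among the distances from $\x$ have probability zero and are ignored.

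Let $H(f_1,f_2)=E(\delta)$ when the majority sample has density $f_1$ and the minority sample has density $f_2$. The population $f_2$ is chosen with probability $H(f_1,f_2)$ if it supplies the smaller sample, and with probability $1-H(f_2,f_1)$ if it supplies the larger one. Two independent users with the same data disagree with probability $2\delta(1-\delta)$. Accordingly, we define the \emph{bias} and the \emph{discordance} of $\delta$ by
\[
b(\delta)=\sup_{f_1,f_2}|H(f_1,f_2)+H(f_2,f_1)-1|,\qquad
\Delta(\delta)=\sup_{f_1,f_2}E\{2\delta(1-\delta)\}.
\]
The suprema are over continuous densities. By approximation in $L_1$, they are the same over all densities. We call $\delta$ \emph{neutral} if $b(\delta)=0$ and \emph{reproducible} if $\Delta(\delta)=0$. For $n=m$, the usual vote among an odd number of neighbors has both properties.

Let $N_k$ be the number of neighbors of $\x$ needed to get $k$ minority observations, and let $p_0=m/(n+m)$. The evidence of \citet{garg} is $e_k=P(N<N_k\mid N_k)+\frac12P(N=N_k\mid N_k)$, where $N$ is an independent waiting time for $k$ successes of probability $p_0$. Their rule chooses Class-2 when $\max_{k\le k_{\max}}e_k<\max_{k\le k_{\max}}(1-e_k)$.

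As an illustration, take $k_{\max}=1$ and continuous densities with $f_2(\x)/f_1(\x)=r$, and let $m\to\infty$ and $\rho\to0$. Then $p_0N_1$ is asymptotically exponential with rate $r$, and the rule compares it with $\log2$. So the population $f_2$ is chosen with limiting probability $1-2^{-r}$ as the minority and $2^{-1/r}$ as the majority. For $r=1/4$, these are about $0.16$ and $0.06$.

\subsection{An impossibility result}

We first show that an arbitrary classifier behaves like a rank procedure on suitable populations. This use of Ramsey's theorem comes from the study of comparison algorithms \citep{moran}; see \citet{alon} for an application to learning. A \emph{word} is an arrangement of $n$ ones and $m$ twos.

\begin{lemma}\label{lem:ramsey}
For every classifier $\delta$ and integer $q\ge2$, there exist a function $\delta^*$ from words to $[0,1]$ and a sequence of $q$-tuples $(u_1,\ldots,u_q)$ of continuous densities with the following property. Give each training observation an index in $\{1,\ldots,q\}$, with no index used by two different classes, and draw the observations independently from the densities with these indices. If the word $w$ lists the class labels in the order of the indices, then $E|\delta-\delta^*(w)|\to0$ along the sequence.
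\end{lemma}

\begin{proof}
Write $N=n+m$, fix an integer $r\ge N$, and let $R$ be large. By the Lebesgue differentiation theorem, we can choose $R$ points at distinct distances from $\x$ such that every ordered $N$-tuple of distinct points among them is a Lebesgue point of $\delta$. A set of $N$ of these points and a word $w$ determine a training sample, in which the points are labeled by $w$ in increasing order of distance. Color the set by the list of the values of $\lfloor r\delta\rfloor$ over all words. The number of colors does not depend on $R$. So, by the theorem of \citet{ramsey}, for large $R$ there are $qr$ points whose $N$-subsets all have one color, say $(r\delta_r(w))_w$.

Split these points, in order of distance, into $q$ consecutive groups of size $r$. Let $u_l$ be the equal mixture of continuous, compactly supported kernels centered at the points of the $l$-th group. The probability that two observations come from the same kernel is at most $N^2/r$. Given any choice of distinct kernels, the Lebesgue point property yields $E|\delta-\delta_r(w)|\le2/r$ if the common bandwidth is small enough. Finally, let $r\to\infty$ along a subsequence on which $\delta_r$ converges, and call the limit $\delta^*$.
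\end{proof}

Take $q=3$, and let the population $au_1+(1-a)u_3$ compete with $u_2$, where $0\le a\le1$. Define
\[
\alpha_i=1-\delta^*(1^i\,2^m\,1^{n-i}),\qquad \beta_j=\delta^*(2^j\,1^n\,2^{m-j}).
\]
These are the limiting probabilities of choosing the mixture population, as the majority and as the minority respectively, given the number of its observations drawn from $u_1$. Let $A\sim\Bin(n,a)$ and $I\sim\Bin(m,a)$. By Lemma~\ref{lem:ramsey}, for every $a$,
\begin{equation}\label{eq:reduction}
b(\delta)\ge|E_a(\alpha_A)-E_a(\beta_I)|,\qquad
\Delta(\delta)\ge\tfrac12-2E_a(\alpha_A-\tfrac12)^2 .
\end{equation}
The two families of words have the same extreme members, so
\begin{equation}\label{eq:ends}
\alpha_0=1-\beta_m,\qquad \alpha_n=1-\beta_0 .
\end{equation}

\begin{theorem}\label{thm:impossible}
For all $n>m\ge1$, every neutral classifier satisfies $\Delta(\delta)\ge(1-\rho)/2$. In particular, no classifier is both neutral and reproducible. The randomly undersampled $1$-nearest neighbor classifier is neutral and has $\Delta(\delta)\le\min\{1/2,\,2(1-\rho)/e\}$.
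\end{theorem}

\begin{proof}
If $\delta$ is neutral, then $E_a(\alpha_A)=E_a(\beta_I)$ for all $a$. Regard $A$ as the number of successes in $n$ trials, and $I$ as the number in a random subset of $m$ of them. Completeness of the binomial family gives
\begin{equation}\label{eq:ustat}
\alpha_A=E(\beta_I\mid A).
\end{equation}
Thus $\alpha_A$ is a $U$-statistic with a kernel of degree $m$ taking values in $[0,1]$. The variance of a $U$-statistic is at most $m/n$ times that of its kernel \citep{hoeffding}, so $\Var_a(\alpha_A)\le\rho/4$. By \eqref{eq:ustat} and \eqref{eq:ends}, $\alpha_0=\beta_0=1-\alpha_n$. Hence the continuous function $a\mapsto E_a(\alpha_A)$ takes the value $1/2$. At that point, \eqref{eq:reduction} gives $\Delta(\delta)\ge1/2-\rho/2$.

The undersampled rule is neutral because it treats two samples of size $m$ symmetrically. Condition on the minority sample and on the index sets selected by two users, and suppose that each set has $G$ indices outside the other. Let $u$ be the probability that $m$ majority observations are all farther from $\x$ than the nearest minority observation. The users disagree with probability
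\[
2u(1-u^{G/m})\le 2(G/m)\,u\log(1/u)\le 2G/(em).
\]
Since $E(G)=m(1-\rho)$, and $\Delta(\delta)\le1/2$ for every $\delta$, the result follows.
\end{proof}

The same argument identifies the neutral ways of using a single waiting time.

\begin{corollary}\label{cor:single}
Let $1\le k\le m$. Suppose that a neutral classifier depends only on $N_k$ and chooses Class-2 when $N_k=k$. Then it is the randomly undersampled $(2k-1)$-nearest neighbor classifier.
\end{corollary}

\begin{proof}
Write $\delta=\phi(N_k-k)$, with $\phi(0)=1$. Here the construction in Lemma~\ref{lem:ramsey} gives $\delta^*=\delta$. So $\alpha_i=1-\phi(i)$, while $\beta_j=1$ for $j\ge k$ and $\beta_j=\beta_0=\alpha_0=0$ for $j<k$. By \eqref{eq:ustat}, $\phi(A)=P(I<k\mid A)$. This is the probability that fewer than $k$ retained majority observations precede the $k$-th minority neighbor.
\end{proof}

\subsection{The trade-off between bias and discordance}

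One may hope to buy reproducibility with a small bias. Call a classifier \emph{monotone} if replacing a training observation by a point closer to $\x$ never lowers the probability of its class. The rule of \citet{garg} is monotone for every $k_{\max}$, since $e_k$ increases with $N_k$. Class-weighted nearest neighbor rules are also monotone. For monotone classifiers, the boundary of the attainable region tends to the parabola $\Delta=\frac12-2b^2$ as $\rho\to0$.

\begin{theorem}\label{thm:tradeoff}
Let $n>m\ge1$ and $t=\sqrt{\rho\log(1/\rho)}$.

\noindent (i) Every monotone classifier satisfies $\Delta(\delta)\ge\frac12-2\{b(\delta)+t\}^2-4\rho$.

\noindent (ii) For each $b_0\in[0,\frac12]$, some monotone classifier has $\Delta(\delta)=\frac12-2b_0^2$ and $b(\delta)\le b_0+5\sqrt\rho$.
\end{theorem}

\begin{proof}
($i$) Write $b=b(\delta)$. The groups in Lemma~\ref{lem:ramsey} are ordered by distance, so $\alpha_i$ and $\beta_j$ are nondecreasing. If $\beta_0>1/2$, then \eqref{eq:reduction} at $a=1$ and \eqref{eq:ends} give $b\ge\beta_m-\alpha_n\ge2|\alpha_n-\frac12|$, and hence $\Delta(\delta)\ge(1-b^2)/2$. The case $\beta_m<1/2$ is handled in the same way at $a=0$.

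Otherwise, write $a=\sin^2\vartheta$ and choose $\vartheta$ such that $E_a(\beta_I)=1/2$. The derivative of $E_a(\beta_I)$ in $a$ is $\mathrm{Cov}(\beta_I,I)/\{a(1-a)\}$. By the Cauchy--Schwarz inequality, its derivative in $\vartheta$ is at most $\sqrt m$ in absolute value. Let $A_\pm$ be binomial variables with $n$ trials, independent of $A$, corresponding to the angles $\vartheta\pm t/\sqrt m$ truncated to $[0,\pi/2]$. Then $|E(\alpha_{A_\pm})-\frac12|\le b+t$. By monotonicity,
\[
E(\alpha_{A_-})-P(A_->i)\le\alpha_i\le E(\alpha_{A_+})+P(A_+<i).
\]
Put $\gamma_i=P(A_->i)+P(A_+<i)$. We get $|\alpha_i-\frac12|\le\min\{\frac12,\,b+t+\gamma_i\}$, and therefore $(\alpha_i-\frac12)^2\le(b+t)^2+\gamma_i$.

If the upper angle was truncated, then $P(A_+<A)=0$. If not, and $a_+$ is the corresponding success probability, the Chernoff bound gives
\[
P(A_+<A)\le\Big[1-\big\{\sqrt{a_+(1-a)}-\sqrt{a(1-a_+)}\big\}^2\Big]^n=\cos^{2n}(t/\sqrt m)\le e^{-t^2/\rho}=\rho .
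\]
Likewise $P(A_->A)\le\rho$. So $E(\gamma_A)\le2\rho$, and \eqref{eq:reduction} proves the claim.

\noindent
($ii$) Let $a^*=1-2^{-1/m}$ and $s=\lceil na^*\rceil\le2/\rho$. Consider the rule that chooses Class-2 if and only if $N_1\le s$. Let $R_i$ be the distance to the $s$-th neighbor in a sample of size $n$ from $f_i$, and let $G_i$ be the distribution function of the distance to the first neighbor in a sample of size $m$ from $f_i$. Then
\[
H(f_1,f_2)+H(f_2,f_1)=E\{G_2(R_1)+G_1(R_2)\}.
\]
If $R_1\le R_2$, the sum in braces lies between $G_1(R_1)$ and $1+G_2(R_2)$, and a symmetric statement holds otherwise. Each $G_i(R_i)$ is distributed as $1-(1-U)^m$ with $U\sim\mathrm{Beta}(s,n+1-s)$. So the bias of this rule is at most
\[
\tfrac12+2E|(1-U)^m-\tfrac12|\le\tfrac12+2mE|U-a^*|\le\tfrac12+2m(\sqrt s+1)/n\le\tfrac12+5\sqrt\rho .
\]
Use this rule with probability $2b_0$, and toss a fair coin otherwise. The bias is multiplied by $2b_0$, and $|\delta-\frac12|=b_0$ identically.
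\end{proof}

In particular, for $\rho\le1/8$, the classifier of \citet{garg} has bias at least $\sqrt{1/4-2\rho}-t$, whatever the value of $k_{\max}$. This exceeds $0.26$ for $\rho=0.01$ and tends to $1/2$ as $\rho\to0$. There is no conflict with their consistency theorem, in which the densities are fixed.

\section{A neutral nearest neighbor classifier that uses all the data}
\label{sec:construction}

Let $h$ be a bounded function of two samples of size $m$, symmetric within each, that changes sign when the samples are interchanged. Let $E^*$ denote the average over all ways of retaining $m$ of the $n$ majority observations. If
\begin{equation}\label{eq:form}
\delta=\tfrac12+\tfrac12E^*(h)
\end{equation}
lies in $[0,1]$, it is a neutral classifier. When $|h|\le1$, it can be carried out by undersampling once and then randomizing. But only the average of $h$ has to lie in $[-1,1]$. We use this freedom to cancel the noise of undersampling, which is approximately normal, by means of a deconvolution kernel \citep{stefanski}.

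Fix $\varepsilon>0$. Let $V$ have density proportional to $\{\sin(cv)/v\}^4$, where $c$ is chosen so that $\Var(V)=\varepsilon$, and put $\psi(z)=2P(V\le z)-1$. The characteristic function of $V$ has compact support. Choose a real, even Schwartz function $\Xi$ whose Fourier transform equals $e^{t^2/2}$ on that support, and set $g=\psi*\Xi$. Then $g$ is odd, bounded and Lipschitz. If $\varphi$ is the standard normal density, we have
\begin{equation}\label{eq:deconv}
g*\varphi=\psi .
\end{equation}
As $z\to\infty$, $z^3\{1-\psi(z)\}$ has a positive limit. Since $\int\Xi=1$, dominated convergence shows that $z^3\{1-g(z)\}$ has the same limit. So there is an $L$ such that $|g(z)|<1$ for $|z|\ge L$.

In an undersampled data set, let $S_\ell$ be the number of minority observations minus the number of majority observations among the $\ell$ nearest neighbors of $\x$. We combine these votes over a range of $\ell$. Given $k$, put $\sigma=\sqrt{k(1-\rho)}$, $M=\lceil k^{2/3}\rceil$ and $\mathcal W=\{2k+1,\ldots,2k+M\}$. For $\ell\in\mathcal W$, define
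\[
\chi_\ell=\min\big\{1,\ k^{-3/5}(\ell-2k),\ k^{-3/5}(2k+M-\ell)\big\},\qquad g_\ell=\chi_\ell\, g+(1-\chi_\ell)\psi .
\]
The \emph{deconvolved classifier} is given by \eqref{eq:form} with
\[
h=\frac1M\sum_{\ell\in\mathcal W}g_\ell(S_\ell/\sigma).
\]
Throughout this section, $\varepsilon$ is fixed, and $m\to\infty$ with $k\to\infty$, $k/m\to0$ and $\rho\to\rho_0\in[0,1)$. We use the fact that a hypergeometric variable is distributed as a sum of independent Bernoulli variables \citep{vatutin}. It is therefore asymptotically normal whenever its variance diverges.

\subsection{Exact neutrality}

Truncating $\delta$ to $[0,1]$ would in general destroy neutrality. We must therefore bound $E^*(h)$ on every data set, however unlikely.

\begin{theorem}\label{thm:valid}
For all sufficiently large $m$, we have $|E^*(h)|\le1$ for every training sample and every $\x$. Hence the deconvolved classifier is well defined and exactly neutral.
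\end{theorem}

\begin{proof}
For a training point $\z$, let $j_\z$ be the number of minority observations closer to $\x$ than $\z$. Given that $\z$ is retained, let $I_\z$ be the number of retained majority observations closer than $\z$. This is hypergeometric, with $m'$ draws from $n'$ objects, where $(n',m')$ is $(n,m)$ or $(n-1,m-1)$. Splitting according to the identity of the $(\ell+1)$-th neighbor, we get
\begin{equation}\label{eq:split}
1\pm E^*(h)=\frac1M\sum_{\z}P^*(\z\text{ is retained})\,
E\Big[\mathbb I_{\{I_\z+j_\z\in\mathcal W\}}\Big\{1\pm g_{I_\z+j_\z}\Big(\frac{j_\z-I_\z}{\sigma}\Big)\Big\}\Big].
\end{equation}
We show that, for large $m$, every expectation on the right is nonnegative.

Suppose that this fails along a subsequence, for one choice of the sign. Drop the subscript $\z$, write $Z=(j-I)/\sigma$, and let $\Psi$ be the variable in square brackets. It is uniformly bounded, and it is nonnegative when $|Z|\ge L$. Since $E(\Psi)<0$, some possible value $i_0$ of $I$ has $\ell_0=i_0+j\in\mathcal W$ and $|g_{\ell_0}((j-i_0)/\sigma)|>1$. This forces $|j-i_0|<L\sigma$, so $j/k\to1$. As $\max_{|z|\le L}|\psi(z)|<1$, it also keeps $\chi_{\ell_0}$ away from zero. Thus the distance from $\ell_0$ to the ends of $\mathcal W$ is at least a constant times $k^{3/5}$, which is much larger than $\sigma$.

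Pass to a further subsequence on which $\chi_{\ell_0}\to\chi$ and $E(Z)\to\mu\in[-\infty,\infty]$. Put $\tilde g=\chi g+(1-\chi)\psi$. For each fixed $R$,
\begin{equation}\label{eq:local}
\Psi=1\pm\tilde g(Z)+o(1)\quad\text{uniformly on }\{|Z|\le R\}.
\end{equation}
Let $A$ be the number of majority observations closer than $\z$, and write $\bar\imath=E(I)=Am'/n'$.

\smallskip\noindent
\emph{Case 1: $\mu$ is finite.} Then $\bar\imath/k\to1$ and $A/n'\to0$, so
\[
\Var(I)=\bar\imath\,(1-A/n')(n'-m')/(n'-1)\sim\sigma^2 .
\]
Hence $Z$ converges in distribution to $N(\mu,1)$. By \eqref{eq:local} and \eqref{eq:deconv},
\[
E(\Psi)\to1\pm\{\chi\psi(\mu)+(1-\chi)(\psi*\varphi)(\mu)\}>0,
\]
which is a contradiction.

\smallskip\noindent
\emph{Case 2: $\mu$ is infinite.} On the support of $I$,
\[
\frac{P(I=i+1)}{P(I=i)}=\frac{(A-i)(m'-i)}{(i+1)(n'-A-m'+i+1)} .
\]
The function $y\mapsto(A-y)(m'-y)/(n'-A-m'+y)$ is decreasing on this range and equals $\bar\imath$ at $y=\bar\imath$. So the ratio is at most $\bar\imath/(i+1)$ when $i\ge\bar\imath$, and at least $\bar\imath/(i+1)$ when $i+1\le\bar\imath$.

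Let $s=\lceil(2L+1)\sigma\rceil$. Take any possible value $i$ with $|j-i|\le L\sigma$, and move it $s$ steps towards $\bar\imath$ to get $i'$. For large $m$, $i'$ lies between $i$ and $\bar\imath$, and $L+1\le|j-i'|/\sigma\le3L+2$. Moreover,
\[
\frac{P(I=i')}{P(I=i)}\ge\Big\{\frac{\max(i',\bar\imath)}{\min(i',\bar\imath)}\Big\}^s\ge1+\frac{s|i'-\bar\imath|}{i'}\to\infty
\]
uniformly in $i$, because $|i'-\bar\imath|/\sigma\to\infty$ and $\sigma^2/i'\to1-\rho_0>0$. Therefore
\[
P(|Z|\le L)=o\{P(L+1\le|Z|\le3L+2)\}.
\]
On the last event, \eqref{eq:local} shows that $\Psi$ is bounded below by a positive constant. So $E(\Psi)\ge0$ for large $m$, again a contradiction.

Finally, each $g_\ell$ is odd, so $h$ changes sign when the samples are interchanged.
\end{proof}

Formula \eqref{eq:split} also shows that $\delta$ can be computed from hypergeometric probabilities, without enumerating subsamples.

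\subsection{Asymptotic efficiency}

We compare three classifiers: the deconvolved classifier, the undersampled $(2k+1)$-nearest neighbor classifier, and the \emph{full-data rule}, which chooses Class-2 if and only if $N_k\le k/p_0$. With $Z\sim N(0,1)$ independent of $V$, we associate with them the noise variables
\begin{equation}\label{eq:noise}
\xi=\sqrt{1+\rho_0}\,Z+\sqrt{1-\rho_0}\,V,\qquad \xi=\sqrt2\,Z,\qquad \xi=\sqrt{1+\rho_0}\,Z,
\end{equation}
respectively. Let $F_i$ be the distribution with density $f_i$, and put $\eta=(f_2-f_1)/(f_1+f_2)$, with $0/0=0$. Let $B_t$ be the smallest closed ball around $\x$ with $m(F_1+F_2)(B_t)=t$. In the next result, $\x$ and the densities may vary with $m$, and $\Phi$ is the standard normal distribution function.

\begin{theorem}\label{thm:local}
Suppose that $\sup_{B_{4k}}|\eta|=o(k^{-1/6})$ and $m(F_2-F_1)(B_{2k})/\sqrt k\to\theta\in\mathbb R$.

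\noindent (i) For each of the three classifiers, $H(f_1,f_2)\to P(\theta+\xi>0)$. For the deconvolved classifier, $\lim E\{2\delta(1-\delta)\}\le\sqrt{\varepsilon/\pi}$.

\noindent (ii) Suppose also that $\theta>0$ and that $\eta$ is constant on $B_{2k}$ and on its complement. Then every sequence of neutral classifiers has $\limsup H(f_1,f_2)\le\Phi(\theta/\sqrt{1+\rho_0})$. For classifiers of the form \eqref{eq:form} with $|h|\le1$, the bound improves to $\Phi(\theta/\sqrt2)$.
\end{theorem}

\begin{proof}
($i$) Unconditionally, the undersampled data are two independent samples of size $m$. Let $K(t)$ be the number of their points in $B_t$, and let $S(t)$ be the minority count minus the majority count there. Then $E\{K(t)\}=t$.

If $Y(t)$ counts the points of one sample in increasing sets of probability $p(t)\le1/2$, then $\{Y(t)-mp(t)\}/\{1-p(t)\}$ is a martingale. So Doob's inequality gives, for $1\le u\le m/2$,
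\begin{equation}\label{eq:doob}
E\sup_{0\le y\le u}\big|S(t+y)-S(t)-E\{S(t+y)-S(t)\}\big|^4\le Cu^2,
\end{equation}
and the same holds for $K$. As $M/\sqrt k\to\infty$, with probability tending to one each $S_\ell$, $\ell\in\mathcal W$, equals $S(t)$ for some $t$ with $|t-2k|\le2M$. On this interval, $E\{S(t)\}$ varies by at most $4M\sup_{B_{4k}}|\eta|=o(\sqrt k)$. Hence \eqref{eq:doob} yields
\begin{equation}\label{eq:flat}
\max_{\ell\in\mathcal W}|S_\ell-S(2k)|=o_P(\sqrt k).
\end{equation}
Since $S(2k)/\sqrt k$ is asymptotically $N(\theta,2)$, the claim for the undersampled rule follows.

Let $A$ and $Y$ be the majority and minority counts of the full data in $B_{2k}$, and put $W=Y-\rho A$. Then $W/\sqrt k$ is asymptotically $N(\theta,1+\rho_0)$, and $\rho A/k\to1$ in probability. Given the data, $W-S(2k)$ is a centered hypergeometric variable with variance $\sigma^2\{1+o_P(1)\}$. Also $\chi_\ell=1$ for all but a vanishing fraction of $\mathcal W$. Since $g$ is bounded and Lipschitz, \eqref{eq:flat} and \eqref{eq:deconv} give
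\[
2\delta-1=E^*\{g(S(2k)/\sigma)\}+o_P(1)=\psi(W/\sigma)+o_P(1).
\]
This gives the limit of $H$ for the deconvolved classifier. The limit of $E\{2\delta(1-\delta)\}$ is the probability that a normal variable with variance $(1+\rho_0)/(1-\rho_0)\ge1$ falls between two independent copies $V,V'$ of $V$. This is at most $E|V-V'|/\sqrt{2\pi}\le\sqrt{\varepsilon/\pi}$.

For the full-data rule, replace $S$ and $K$ by $E^*(S)$ and $E^*(K)$, in which each majority observation has weight $\rho$. These have the same means, and they satisfy \eqref{eq:doob} by Jensen's inequality. At the first $t$ with $E^*\{K(t)\}\ge2k$, we have $E^*\{K(t)\}<2k+1$. It follows that the rule chooses Class-2 if $E^*\{S(t)\}>1$, and Class-1 if $E^*\{S(t)\}<-1$. As in \eqref{eq:flat}, this value is $W+o_P(\sqrt k)$.

\smallskip\noindent
($ii$) Take as the null hypothesis that both samples have density $(nf_1+mf_2)/(n+m)$. A neutral classifier is a test of level $1/2$ for it. Under the alternative $(f_1,f_2)$, the log likelihood ratio is an affine function of $(A,Y)$. The majority and minority probabilities of $B_{2k}$ differ from their null value by amounts in the ratio $-\rho:1$, with relative changes tending to zero. So the most powerful test rejects for large values of $Y-\rho\{1+o(1)\}A$. Centered at its null mean and divided by $\sqrt k$, this statistic is asymptotically $N(0,1+\rho_0)$ under the null and $N(\theta,1+\rho_0)$ under the alternative. The Neyman--Pearson lemma gives the first bound. If $|h|\le1$, then $(1+h)/2$ is a neutral classifier for two samples of size $m$, and the same argument applies with $\rho=1$.
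\end{proof}

Thus, in this local problem and for small $\varepsilon$, the deconvolved classifier is nearly optimal among all neutral classifiers. It is strictly better than every symmetric method trained on an undersampled data set.

We now turn to the overall performance. The \emph{regret} of a classifier is the expected average of its two class-wise error rates, minus that of the Bayes rule. Our computation follows the approach of \citet{hall} and \citet{samworth}. Write $\bar f=(f_1+f_2)/2$, let $v_d$ be the volume of the unit ball and $\nabla^2$ the Laplacian, and put
\[
\kappa=\frac{\nabla^2(\eta\bar f)-\eta\nabla^2\bar f}{(d+2)\,v_d^{2/d}\,\bar f^{\,1+2/d}} .
\]

\begin{theorem}\label{thm:regret}
Suppose that $f_1$ and $f_2$ are positive and continuous on a compact convex set $\mathcal X$ and vanish outside it. Suppose that $\Gamma=\{\x\in\mathcal X:f_1(\x)=f_2(\x)\}$ lies in the interior of $\mathcal X$, that the densities are twice continuously differentiable near $\Gamma$, and that $\nabla\eta\ne0$ on $\Gamma$. If $\sqrt k\,(k/m)^{2/d}\to\lambda<\infty$, then
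\[
k\times\mathrm{regret}\ \to\ C_1\Var(\xi)+C_2\lambda^2,\qquad
C_1=\int_\Gamma\frac{\bar f}{8\|\nabla\eta\|},\quad C_2=\int_\Gamma\frac{\bar f\kappa^2}{8\|\nabla\eta\|},
\]
where the integrals are with respect to surface measure. Here $\Var(\xi)$ is $1+\rho_0+\varepsilon(1-\rho_0)$ for the deconvolved classifier, $2$ for the undersampled classifier, and $1+\rho_0$ for the full-data rule.
\end{theorem}

\begin{proof}
The regret equals $\int|\eta|\,Q\,\bar f$, where $Q(\x)$ is the probability of disagreeing with the Bayes rule at $\x$. Uniformly on $\mathcal X$, the radius of $B_{4k}$ is $O\{(k/m)^{1/d}\}=O(k^{-1/4})$. The ratio $E\{S(t)\}/t$ is the average of $\eta$ over $B_t$ with weight $\bar f$. By Taylor expansion, uniformly for $\x$ near $\Gamma$ and $k\le t\le4k$,
\begin{equation}\label{eq:taylor}
E\{S(t)\}/t=\eta(\x)+\tfrac12\kappa(\x)\{t/(2m)\}^{2/d}+o(k^{-1/2}).
\end{equation}

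We first bound $Q$. Let $y=\sqrt k\,|\eta(\x)|$ exceed a large constant, and assume by symmetry that $\eta(\x)>0$. Then $E\{S(t)\}\ge y\sqrt k/2$ on $[k,4k]$. This follows from \eqref{eq:taylor} near $\Gamma$, and from uniform continuity elsewhere. By \eqref{eq:doob} and $y\le\sqrt k$, outside an event of probability $O(y^{-4})$ we have
\[
K(k)<2k,\qquad K(4k)\ge3k,\qquad \inf_{k\le t\le4k}S(t)\ge y\sqrt k/4 .
\]
When these hold, the undersampled rule is correct, and $|1-h|=O(y^{-3})$ by the tail behavior of $g$ and $\psi$. The full-data rule is treated in the same way with $E^*(S)$ and $E^*(K)$. As $h$ is bounded, in all three cases
\begin{equation}\label{eq:tail}
Q(\x)\le C\{1+\sqrt k\,|\eta(\x)|\}^{-3}.
\end{equation}

So the region outside a fixed tubular neighborhood of $\Gamma$ contributes $O(k^{-3/2})$ to the regret. Inside it, write
\[
\x=\z+\frac{u\,\nabla\eta(\z)}{2\sqrt k\,\|\nabla\eta(\z)\|^2},\qquad \z\in\Gamma .
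\]
For fixed $(\z,u)$, we have $2\sqrt k\,\eta(\x)\to u$ and $\sup_{B_{4k}}|\eta|=O(k^{-1/4})$. By \eqref{eq:taylor}, Theorem~\ref{thm:local} applies with $\theta=u+\lambda\kappa(\z)$. Dominated convergence, justified by \eqref{eq:tail}, shows that $k$ times the regret tends to
\[
\int_\Gamma\frac{\bar f}{4\|\nabla\eta\|}\int_{\mathbb R}|u|\,P\{u(u+\lambda\kappa+\xi)<0\}\,du .
\]
The inner integral equals $E(\lambda\kappa+\xi)^2/2$, and \eqref{eq:noise} completes the proof.
\end{proof}

When $C_2>0$, the minimum over $k$ of $C_1\Var(\xi)/k+C_2(k/m)^{4/d}$ is proportional to $\{\Var(\xi)/m\}^{4/(d+4)}$. So, as $\varepsilon\to0$, the gain of the deconvolved classifier over the undersampled one amounts to multiplying the sample size by $2/(1+\rho_0)$. Under extreme imbalance, this doubles the effective number of minority observations.

\section{Problems with more than two classes}
\label{sec:multi}

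Consider $J$ classes with sample sizes $n_1\ge\cdots\ge n_J$. A classifier now returns a probability vector $\delta$, and its discordance is $\Delta(\delta)=\sup E(1-\|\delta\|^2)$. We call it neutral if, for any $J$ populations with continuous densities, the probability of choosing each population is the same under all $J!$ ways of attaching the populations to the classes. For $J=2$, these agree with the earlier definitions. The next result covers every multi-class method, including the one-vs-one and one-vs-rest schemes of \citet{garg}.

\begin{theorem}\label{thm:multi}
Every neutral classifier satisfies $\Delta(\delta)\ge\frac12(1-n_J/n_1)$. The $1$-nearest neighbor classifier, applied after undersampling every class to size $n_J$, is neutral and has $\Delta(\delta)\le2(1-n_J/n_1)$. In particular, a neutral and reproducible classifier exists if and only if all sample sizes are equal.
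\end{theorem}

\begin{proof}
Put $\rho=n_J/n_1$. The proof of Lemma~\ref{lem:ramsey} applies to words in $J$ letters, with $\delta$ rounded coordinatewise. Take $q=2J-1$. Give the first population the density $\sum_{s=1}^Ja_su_{2s-1}$, where $a$ is a probability vector, and give the others the densities $u_2,u_4,\ldots,u_{2J-2}$.

Let $\alpha$ and $\beta$ be the limiting vectors of probabilities of choosing the $J$ populations, when the first population has sample size $n_1$ and $n_J$, respectively. They are functions of the multinomial counts of that population. By neutrality, they have a common mean $\mu(a)$. Completeness of the multinomial family shows that $\alpha$ is the $U$-statistic with kernel $\beta$. Applying the variance inequality to each coordinate, we get $E\|\alpha\|^2-\|\mu(a)\|^2\le\rho\{1-\|\mu(a)\|^2\}$. Hence
\[
\Delta(\delta)\ge(1-\rho)\{1-\|\mu(a)\|^2\}.
\]

It remains to find $a$ with $\|\mu(a)\|^2\le1/2$. At a vertex of the simplex, the word consists of $J$ blocks of equal letters. Neutrality implies that the probability $\pi_s$ given by $\delta^*$ to the $s$-th block does not depend on the order of the letters. So, at the $s$-th vertex, $\mu$ is a permutation of $(\pi_1,\ldots,\pi_J)$ with first coordinate $\pi_s$. If $\max_s\pi_s\le1/2$, any vertex will do. Otherwise, the first coordinate of $\mu$ is above $1/2$ at one vertex and below it at another. It then equals $1/2$ at some $a$, and there $\|\mu(a)\|^2\le1/2$.

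For the upper bound, the nearest neighbor of either user is retained by the other with probability at least $\rho$. If both of these events occur, the users agree.
\end{proof}

\section{Concluding Remarks}
\label{sec:conclusion}

The two usual objections to random undersampling have different answers. Its lack of reproducibility is shared, in the worst case, by every classifier that removes the effect of the class sizes exactly. Its loss of accuracy can be avoided. The deconvolved classifier is exactly neutral for all densities, and on smooth problems it is asymptotically almost as accurate and as reproducible as the full-data rule.

The densities used in our lower bounds depend on the sample sizes and may be very rough. Theorem~\ref{thm:local} shows that the discordance can be much smaller for smooth ones. Theorem~\ref{thm:valid} gives no explicit sample size, and the size needed may be very large when $\varepsilon$ is small, so we make no claim about practical performance. We have not closed the factor $4/e$ in Theorem~\ref{thm:impossible}, determined the trade-off for classifiers that are not monotone, or extended the efficient construction to more than two classes.

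\appendix
\section*{Appendix: The form of a neutral classifier}

Here we show that \eqref{eq:form} is the only way to obtain neutrality.

\begin{proposition}
A binary classifier is neutral if and only if it has the form \eqref{eq:form} almost everywhere, for some bounded $h$ that is symmetric within each sample and changes sign when the samples are interchanged.
\end{proposition}

\begin{proof}
Sufficiency follows by taking expectations. For necessity, we use completeness of the order statistics \citep{halmos,fraser}: a bounded function that is symmetric within each of two samples, and has mean zero for all pairs of densities, vanishes almost everywhere.

Let $T$ map a symmetric function of $m$ points to its average over the $m$-subsets of $n$ points. Let $\Pi$ integrate out $n-m$ of the $n$ points with respect to the standard normal distribution. Then $\Pi T$ multiplies the $l$-th component of the Hoeffding decomposition by $\binom ml/\binom nl\ne0$, for $0\le l\le m$. So a suitable polynomial in $\Pi T$, composed with $\Pi$, is a left inverse $U$ of $T$. It preserves boundedness and equality almost everywhere.

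Put $D=2\delta-1$, and let $\tilde D$ be $D$ with its two arguments written in the opposite order. Subscripts indicate the sample on which an operator acts. The function $T_2D+T_1\tilde D$ of two samples of size $n$ has mean $2\{H(f_1,f_2)+H(f_2,f_1)-1\}=0$. So it vanishes almost everywhere. Applying $U_2$, which commutes with $T_1$, gives $D=T_1h$ with $h=-U_2\tilde D$. The mean of $h$ is $2H(f_1,f_2)-1$, which is antisymmetric in $(f_1,f_2)$. By completeness, $h$ is antisymmetric almost everywhere.
\end{proof}

\end{document}
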